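# A Sharp Threshold for the Number of Random Projections in the Energy Two-Sample Test with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomly Projected Energy Statistics (RPES) reduce the cost of the energy two-sample test from $O(N^2)$ to $O(KN\log N)$, where $N$ is the sample size and $K$ is the number of projections. We determine how small $K$ can be if the permutation test is to detect every alternative in the unit ball of $\mathbb R^p$ whose energy distance is much larger than $1/N$. Up to a factor $\exp\{o(\sqrt{\log N})\}$, uniformly in $p\ge2$, the answer is

$$K_*=\max_{0<x\le p}N^{1-1/x}(2/e)^x .$$

Once $p\ge1.81\sqrt{\log N}$, the threshold no longer depends on the dimension and equals $N\exp\{-2\sqrt{(1-\log2)\log N}\}$. Below the threshold, for any data-independent directions and nonnegative weights, we construct alternatives against which the limiting power is at most the level, while the power of the full energy test tends to one. Above the threshold, independent uniform directions succeed. The proof combines the sharp Hausdorff–Young inequality with a localization lemma for random subspaces.

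## 1 Introduction

Suppose that $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are independent samples from distributions $F$ and $G$ on $\mathbb R^p$, and that we wish to test

$$\mathcal H_0:F=G\quad\text{against}\quad\mathcal H_1:F\ne G.$$

Let $N=n+m$. The energy test [2, 16] rejects when an estimate of the energy distance $\mathcal E$ is large. For distributions in the unit ball, its power tends to one whenever $N\mathcal E\to\infty$, whatever the dimension. Distributions on two points show that no test has a better uniform rate.

Huang and Huo [11] avoid the quadratic cost of this test by averaging $K$ univariate energy statistics, each computed by sorting a random projection of the data. They derive the limiting laws of the average, called RPES, for fixed distributions. In their simulations, $K=50$ is adequate over a wide range of dimensions. This leaves open how large $K$ must be for RPES to keep the uniform guarantee of the energy test.

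Several later works study related questions. [10] bound the error of the projected Euclidean distance by $O(K^{-1/2})$ in every dimension, which gives accuracy $1/N$ when $K$ is of order $N^2$. [17] show that order $N$ projections suffice for a sliced Wasserstein test to attain a parametric separation rate. [6] prove that a fixed number of random Fourier features gives an inconsistent kernel test, and they give sufficient numbers of features for minimax rates. [7] obtain subquadratic minimax tests for product kernels when $p=o(\log N/\log\log N)$. None of these results identifies the necessary number of projections for RPES.

In this paper, we find that number. Put

$$\ell=\log N,\qquad \kappa=1-\log2,\qquad \Phi=\min_{0<x\le p}\Big(\frac{\ell}{x}+\kappa x\Big),\qquad K_*=Ne^{-\Phi}.$$

Explicitly,

$$K_*=\begin{cases}N^{1-1/p}(2/e)^p,&p\le\sqrt{\ell/\kappa},\\[2pt] N\exp(-2\sqrt{\kappa\ell}),&p\ge\sqrt{\ell/\kappa}.\end{cases}$$

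We consider distributions in the unit ball, comparable sample sizes, and a fixed number of permutations. Fix a small $\delta>0$. Theorem 4.2 shows that no data-independent choice of $K\le K_*e^{-\delta\sqrt\ell}$ directions and nonnegative weights keeps the rate $1/N$. This includes orthogonal and quasi-Monte Carlo directions. Theorem 4.7 shows that $K\ge K_*e^{\delta\sqrt\ell}$ independent uniform directions do keep it. Thus $K/N$ can always be made smaller than any negative power of $\log N$, but if $p\to\infty$ it cannot be made as small as a negative power of $N$.

The lower bound uses an example of dimension $O(\sqrt{\log N})$. The harder part is to show that no example of larger dimension is worse, even in the constant $2\sqrt\kappa\approx1.108$.

Section 2 reviews the test and the inequalities that we use. Section 3 constructs the example, and Section 4 states the main results. Sections 5 and 6 contain a discussion and the conclusion. All proofs are in Appendix A.

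We use the following notation. As in [11], $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$ and $C_p=\pi c_{p-1}/c_p$, so that $1\le C_p\le2\sqrt p$. The uniform probability on a unit sphere is $\mu$, and the standard Gaussian measure is $\gamma$. The volume of the unit ball of $\mathbb R^d$ is $b_d$. A cap of radius $\rho$ is a set $\{u:|u-v|\le\rho\}$ on the sphere. Fourier transforms are $\hat\sigma(\xi)=\int e^{i\xi^Tx}d\sigma(x)$. Estimates are asserted for sufficiently large $N$. Their constants may depend on $\delta$ and the sample proportions, but never on $p$, $F$ or $G$.

## 2 Review of Energy Distance and Random Projections

For independent $X,X'\sim F$ and $Y,Y'\sim G$, the energy distance is

$$\mathcal E=\mathcal E(X,Y)=2\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|.$$

**Proposition 2.1** ([16, Proposition 1])**.** *If $F$ and $G$ have finite means, then*

$$\mathcal E=\frac1{c_p}\int_{\mathbb R^p}\frac{|\hat F(\xi)-\hat G(\xi)|^2}{|\xi|^{p+1}}\,d\xi.$$

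Write $\mathcal E(w)=\mathcal E(w^TX,w^TY)$, and put $g(u)=C_p\mathcal E(u)$ for $|u|=1$. If $w\sim\gamma$, then $\mathbb E|w|=\sqrt{2/\pi}\,C_p$. By homogeneity,

$$g(u)=\sqrt{\pi/2}\ \mathbb E\big[\mathcal E(w)\,\big|\,w/|w|=u\big].\tag{2.1}$$

For any cone $\mathcal A=-\mathcal A$, the univariate case of Proposition 2.1 and polar coordinates give

$$\int_{\mathcal A}g\,d\mu=\frac1{c_p}\int_{\mathcal A}\frac{|\hat F(\xi)-\hat G(\xi)|^2}{|\xi|^{p+1}}\,d\xi.\tag{2.2}$$

In particular, $\int g\,d\mu=\mathcal E$, as in [11, Lemma 4.2].

**Definition 2.2.** *A design $U$ of size $K$ consists of unit vectors $u_1,\dots,u_K$ and weights $\omega_k\ge0$ with sum one. It may be random, but it is independent of the data. It is isotropic if its law is invariant under rotations. Its statistic and its population value are*

$$\overline{\mathcal E}_{n,m}=C_p\sum_{k=1}^K\omega_k\,\mathcal E_{n,m}(u_k^TX,u_k^TY),\qquad \mathcal E_U=\sum_{k=1}^K\omega_k\,g(u_k),$$

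*where*

$$\mathcal E_{n,m}(X,Y)=\frac2{nm}\sum_{i,j}|X_i-Y_j|-\frac{\sum_{i\ne j}|X_i-X_j|}{n(n-1)}-\frac{\sum_{i\ne j}|Y_i-Y_j|}{m(m-1)}.$$

RPES uses independent uniform directions and equal weights.

Let $\overline{\mathcal E}^{(0)}$ be the observed statistic, and let $\overline{\mathcal E}^{(1)},\dots,\overline{\mathcal E}^{(L)}$ be its values after independent uniform permutations of the pooled sample. The designs $U_0,\dots,U_L$ used for these values may be identical, or they may be independent copies. The permutation test of level $\alpha_s$ rejects when

$$\frac{1+\sum_{l=1}^L I\big(\overline{\mathcal E}^{(l)}\ge\overline{\mathcal E}^{(0)}\big)}{1+L}\le\alpha_s.\tag{2.3}$$

Throughout, $n/N\to\eta\in(0,1)$, and $\alpha_s\in(0,1)$ and $L$ are fixed with $\alpha_s(L+1)\ge1$. The dimension $p\ge2$ and the pair $(F,G)$ may depend on $N$ in any way. We call the pair *admissible* if both distributions are supported in the closed unit ball. We also fix $\delta\in(0,1]$.

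We need two classical inequalities.

**Proposition 2.3** (Beckner [3])**.** *Let $q\ge2$ and $1/q+1/q'=1$. For the Fourier transform $\mathcal F$ on $\mathbb R^d$ with kernel $e^{2\pi i\xi^Tx}$,*

$$\|\mathcal F\psi\|_q\le\big(q'^{\,1/q'}/q^{1/q}\big)^{d/2}\|\psi\|_{q'}.$$

**Proposition 2.4** (Nelson [12])**.** *Let $w,w'$ be jointly Gaussian standard vectors with cross-covariance $rI$. If $f_1,f_2\ge0$ and $q\ge1+|r|$, then*

$$\mathbb E[f_1(w)f_2(w')]\le\|f_1\|_{L^q(\gamma)}\|f_2\|_{L^q(\gamma)}.$$

## 3 Construction of a Hard Alternative

We place $F$ and $G$ on alternating, closely spaced parallel disks. Their difference is then visible mainly from directions near the common normal. The density on each disk is chosen to make this set of directions small.

Put

$$\varepsilon=\delta/7,\qquad D=\min\{p,\lceil\sqrt{\ell/\kappa}\,\rceil\},\qquad d=D-1,$$

$$j=\lceil\varepsilon\sqrt\ell\,\rceil,\qquad M=\lceil\ell^2\rceil,\qquad \tau=e^{-\varepsilon^2\sqrt\ell},\qquad Q=\frac1{N\sqrt\tau}.$$

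The construction has four steps.

(1) Let $V\in\mathbb R^d$ have density $\psi(z)$ proportional to $(1-|z|^2)_+^j$. Independently, let $B\sim\text{Binomial}(M,1/2)$.

(2) Define the spacing $h>0$ by

$$Q=\frac{4h^D\|\hat\psi\|_2^2}{c_D\,\pi^{D+1}}.\tag{3.1}$$

(3) Let $F_1$ and $G_1$ be the laws of $\frac12(hB,V,0)\in\mathbb R^p$ given that $B$ is even and odd, respectively.

(4) Let $P$ be uniform on $\{-e_1,e_1\}$, where $e_1$ is the first coordinate vector, and set

$$F=(1-1/\ell)P+F_1/\ell,\qquad G=(1-1/\ell)P+G_1/\ell.$$

The common component $P$ serves only to give the permuted statistics a simple limit.

**Proposition 3.1.** *For large $N$, this pair is admissible and satisfies $N\mathcal E\ge\exp(\delta^2\sqrt\ell/150)$. Moreover, there is a set $\mathcal A$ of directions such that*

$$\mu(\mathcal A)\le\frac{e^{6\delta\sqrt\ell/7}}{K_*}\qquad\text{and}\qquad N\int_{\mathcal A^c}g\,d\mu\le\sqrt\tau .$$

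See Appendix A.1 for the proof.

## 4 Theoretical Properties

Section 4.1 relates the test to the population value $\mathcal E_U$. Sections 4.2 and 4.3 give the lower and upper bounds on $K$.

### 4.1 Expansion of the Permuted Statistics

**Lemma 4.1.** *For admissible pairs and isotropic designs,*

$$N\overline{\mathcal E}^{(l)}=\beta_l\,N\mathcal E_{U_l}+O_P\big(\sqrt{N\mathcal E_{U_l}}\big)+R_l,\qquad 0\le l\le L,$$

*where $\beta_0=1$, $\beta_l=o_P(1)$ for $l\ge1$, and $R_l=O_P(1)$. The same holds for the unprojected statistic, with $\mathcal E$ in place of $\mathcal E_{U_l}$.*

In particular, the full energy test has power tending to one when $N\mathcal E\to\infty$.

### 4.2 A Lower Bound for All Designs

**Theorem 4.2.** *Consider any sequence of designs of size $K\le K_*e^{-\delta\sqrt\ell}$. There are admissible pairs with*

$$N\mathcal E\ge\exp\big(\delta^2\sqrt{\log N}/150\big)$$

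*for all large $N$, against which the test (2.3) satisfies*

$$\limsup_{N\to\infty}\mathbb P(\text{reject }\mathcal H_0)\le\alpha_s.$$

*The power of the full energy test against the same pairs tends to one.*

The pairs are rotations of the one in Section 3. See Appendix A.3 for the proof.

### 4.3 A Matching Upper Bound for RPES

We have to show that a very rare set of directions cannot carry a substantial part of $\int g\,d\mu$. To do so, we restrict $\hat F-\hat G$ to a random subspace of dimension about $\sqrt\ell$. On that subspace, a rare contribution must be concentrated in a few small caps. Beckner's inequality limits how much such caps can carry.

In the next two lemmas, $f=\hat\sigma$ for a signed measure $\sigma$ on $\mathbb R^d$ with $|\sigma|(\mathbb R^d)\le1$. Put

$$\mathcal I(f)=\int\!\!\int_0^\infty|f(ru)|^2\,\frac{dr}{r^2}\,d\mu(u)=\frac1{d\,b_d}\int\frac{|f(y)|^2}{|y|^{d+1}}\,dy.$$

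Let $\mathcal I_+(f)$ be the same integral restricted to $r\ge1/2$.

**Lemma 4.3** (Peaks in one cap)**.** *Let $a>0$ and $0<\varepsilon,\rho\le1$. For every cap $C$ of radius $\rho$,*

$$\int_C\int_1^{1+\rho}|f(ru)|^2\,I\big(|f(ru)|^2>a\big)\frac{dr}{r^2}\,d\mu(u)\le a^{-\varepsilon}e^{-\varepsilon(\kappa-\varepsilon)d+9\rho d}\,\mathcal I(f).$$

**Lemma 4.4** (Mass of a peak)**.** *Let $k\ge1$ be an integer and $R\ge1$. Suppose that $\int|x|^kd|\sigma|\le R^k$, and that $|f(y)|\ge2^{1-k}$ for some $y$ with $1\le|y|\le2$. Then*

$$\mathcal I_+(f)\ge16^{-k}(18kR)^{-d}.$$

The third lemma removes the ambient dimension. Let $W$ and $\widetilde W$ be $p\times d$ standard Gaussian matrices, and let $u$ be uniform on $\mathcal S^{d-1}$, all independent.

**Lemma 4.5** (Localization)**.** *Let $2\le d\le\ell^{3/5}$ and $\rho=1/\log\ell$. Let $\Psi,\Xi:\mathbb R^p\to[0,N^2]$ have Gaussian means at most one. Define*

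$$\Pi(A)=\mathbb E[\Psi(Wu)\,I(A)],\qquad Z(W)=\int\Xi(Wv)\,d\mu(v).$$

*For large $N$, there is a union $\mathcal C$ of at most $5\ell$ caps of radius $\rho$, determined by $(W,\widetilde W)$, such that*

$$\Pi\big(Z(W)\ge e^{2\ell^{3/4}},\ u\notin\mathcal C\big)\le e^{-\sqrt\ell}.$$

These lemmas give a tail bound for the energy distance of a single projection.

**Theorem 4.6.** *There are $c>0$ and $N_0$, depending only on $\delta$, such that for all $N\ge N_0$, all $p\ge2$ and all admissible pairs with $\mathcal E\ge1/N$,*

$$\int\Big(\frac{g(u)}{\mathcal E}-K_*e^{\delta\sqrt\ell}\Big)_+d\mu(u)\le e^{-c\sqrt\ell}.$$

**Theorem 4.7.** *Use $K\ge K_*e^{\delta\sqrt\ell}$ independent uniform directions with equal weights. Then $\mathbb E|\mathcal E_U/\mathcal E-1|\to0$, uniformly over $p\ge2$ and over admissible pairs with $\mathcal E\ge1/N$. The power of the test (2.3) tends to one along every sequence of admissible pairs with $N\mathcal E\to\infty$.*

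See Appendices A.4–A.8 for the proofs.

## 5 Discussion

The ingredients of our example have precedents. [8] conditions a random sum on parity to hide a difference from all directions outside a given angular gap, and obtains sharp stability rates in fixed dimension. Measures concentrated near a hyperplane appear in [5], and hidden directions with matching moments appear in [9]. The additional point here is a transverse density that is optimal to exponential order in the dimension. The balance between $N^{1/D}$ and $(e/2)^D$ is of the kind used in Behrend's construction [4].

The number $\kappa=\log(e/2)$ is the constant in the entropic uncertainty principle proved in [3]. A related use of Beckner's constant occurs in [14], which studies additive energies in discrete cubes and notes that Euclidean balls attain the corresponding constant to exponential order. In that paper the dimension-free upper bound has an unspecified constant. In our setting, Lemma 4.5 transfers the Euclidean constant to every dimension without loss.

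Our results are asymptotic and concern the worst case. They are compatible with the good performance of small $K$ on the examples of [11], and they are not numerical prescriptions for moderate $N$. The lower bound does not cover directions learned from the data, other univariate statistics, or other algorithms for computing energy statistics. We also leave open the size of the remaining factor $\exp\{o(\sqrt{\log N})\}$.

## 6 Conclusion

For bounded data, the projected energy permutation test keeps the separation rate $1/N$ with $K_*\exp\{o(\sqrt{\log N})\}$ projections. No data-independent design with nonnegative weights improves on this by a factor $\exp(\delta\sqrt{\log N})$. The independent uniform directions of RPES are therefore optimal to this precision, and the worst case already occurs in dimension about $1.81\sqrt{\log N}$.

## A Proofs

### A.1 Proof of Proposition 3.1

*Proof.* Note that $2\le D\le2\sqrt\ell$ and $\ell/D+\kappa D\le\Phi+\kappa$.

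(1) *The spacing.* Plancherel's identity and Cauchy–Schwarz give $\|\hat\psi\|_2^2\ge(2\pi)^d/b_d$. Hence $h\le h_1$, where

$$h_1^D=\frac{Q\,\pi^{D+1}c_D\,b_d}{4(2\pi)^d}.$$

By Stirling's formula, $\log h_1=(\log Q)/D+O(\log\ell)$. Thus

$$-\ell/D-O(\log\ell)\le\log h_1\le-\sqrt\ell/3.\tag{A.1}$$

In particular $Mh\le1$, so the pair is admissible.

(2) *The transverse frequencies.* Let $\xi'\in\mathbb R^d$ have density $|\hat\psi|^2/\|\hat\psi\|_2^2$, and put $\nu=d/2+j$. The function $\hat\psi(\xi')$ is proportional to $J_\nu(|\xi'|)/|\xi'|^\nu$, where $J_\nu$ is the Bessel function. So $|\xi'|$ has density proportional to $J_\nu(r)^2r^{-2j-1}$. For integers $0\le k<\nu$, the Weber–Schafheitlin integral [18, §13.41] is

$$\int_0^\infty J_\nu(r)^2r^{-2k-1}dr=\frac{\binom{2k}{k}4^{-k}}{2\nu\prod_{i=1}^k(\nu^2-i^2)}.$$

Dividing the case $k=0$ by the case $k=j$ gives $\mathbb E|\xi'|^{2j}\le2\sqrt j\,\nu^{2j}$. With $R=\nu e^\varepsilon$, it follows that

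$$\mathbb P(|\xi'|>R)\le2\sqrt j\,e^{-2\varepsilon j}\le\tau.\tag{A.2}$$

(3) *The energy.* First consider the two conditional laws of $(hB,V)$ in $\mathbb R^D$. At $\xi=(\xi_1,\xi')$, their characteristic functions differ in modulus by $2|\sin(h\xi_1/2)|^M|\hat\psi(\xi')|$. Put $x=h\xi_1$. By (3.1), the measure on the right of (2.2) is

$$d\mathfrak m=Q\,\sin^{2M}(x/2)\Big(\frac{\pi}{|h\xi|}\Big)^{D+1}dx\ \frac{|\hat\psi(\xi')|^2}{\|\hat\psi\|_2^2}\,d\xi'.$$

On $\{|x-\pi|\le1/M,\ |\xi'|\le R\}$, both $\sin^{2M}(x/2)$ and $(\pi/|h\xi|)^{D+1}$ tend to one uniformly, by (A.1). Therefore $\mathfrak m(\mathbb R^D)\ge Q/M$.

Let $x_0=\pi(1-1/D)$, $\theta=Rh/x_0$ and $\mathcal A=\{|\xi'|\le\theta|\xi_1|\}$. Outside $\mathcal A$, either $|x|<x_0$ or $|\xi'|>R$. For $|x|<x_0$,

$$\sin^{2M}(x/2)\Big(\frac\pi{|x|}\Big)^{D+1}\le\Big(\frac\pi2\Big)^{D+1}\cos^M\frac{\pi}{2D}\le e^{-\ell/5}.$$

Also, $\int_{|x|\ge x_0}(\pi/|x|)^{D+1}dx\le4\pi$. Since $|h\xi|\ge|x|$, these bounds and (A.2) give $\mathfrak m(\mathcal A^c)\le13\tau Q$.

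Regard $\mathcal A$ as a condition on the first $D$ coordinates of $\mathbb R^p$. By (2.1), appending zero coordinates changes neither $\mu(\mathcal A)$ nor the integrals of $g$ over $\mathcal A$ and $\mathcal A^c$. The scaling and the mixture in Section 3 multiply $g$ by $1/(2\ell^2)$. Thus

$$N\mathcal E\ge\frac{\tau^{-1/2}}{2\ell^2M}\ge e^{\delta^2\sqrt\ell/150},\qquad N\int_{\mathcal A^c}g\,d\mu\le\sqrt\tau.$$

(4) *The size of the cone.* The sphere $\mathcal S^{d}$ has area $2c_d$. Radial projection of the two caps of $\mathcal A$ onto the planes $\xi_1=\pm1$ increases their area, so $\mu(\mathcal A)\le b_d\theta^d/c_d$. We now use $(1-1/D)^{-d}\le e$, $c_D/c_d\le\pi$ and $b_d^2\le(2\pi e/d)^d$. They give

$$\mu(\mathcal A)\le\frac{e\,b_d}{c_d}\Big(\frac R\pi\Big)^d\frac{h_1^D}{h_1}\le\frac{e\pi^3}{4}\,\frac Q{h_1}\Big(\frac{eR}{d}\Big)^d.$$

Finally, $(eR/d)^d\le\exp(\kappa d+2j+\varepsilon d)$. By (A.1),

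$$\log\mu(\mathcal A)\le-\ell+\ell/D+\kappa D+5\varepsilon\sqrt\ell+O(\log\ell)\le-\log K_*+6\varepsilon\sqrt\ell.\qquad\square$$

### A.2 Proof of Lemma 4.1

*Proof.* We use the Hilbert space representation of energy statistics; see [15]. Given a design $U$, there is a map $\phi$ into a Hilbert space with $\phi(0)=0$ and

$$\|\phi(x)-\phi(y)\|^2=2C_p\sum_k\omega_k|u_k^T(x-y)|.$$

Its $k$th component is a multiple of the indicator of the interval between $0$ and $u_k^Tx$. The vector $\Delta=\int\phi\,d(F-G)$ satisfies $\|\Delta\|^2=\mathcal E_U$. By isotropy, $S=\int\|\phi\|^2d(F+G)$ has expectation at most $4$.

Let $Z_1,\dots,Z_N$ be the pooled observations in their original order. For the $l$th labeling, put $a_{ii}=0$. For $i\ne j$, let $a_{ij}$ be $1/(n(n-1))$ within the first group, $1/(m(m-1))$ within the second group, and $-1/(nm)$ across groups. These entries are $O(N^{-2})$ and every row sums to zero. Hence

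$$\overline{\mathcal E}^{(l)}=\sum_{i,j}a_{ij}\langle\phi(Z_i),\phi(Z_j)\rangle.$$

Put $\zeta_i=\phi(Z_i)-\mathbb E[\phi(Z_i)\mid U]$. Using the zero row sums again,

$$\overline{\mathcal E}^{(l)}=\mathcal E_U\sum_{i,j\le n}a_{ij}+2\sum_i\Big(\sum_{j\le n}a_{ij}\Big)\langle\zeta_i,\Delta\rangle+\sum_{i,j}a_{ij}\langle\zeta_i,\zeta_j\rangle.\tag{A.3}$$

Given the design and the labeling, the last two terms have mean zero and variances $O(S\mathcal E_U/N)$ and $O(S^2/N^2)$. Define $R_l$ as $N$ times the last term, and put $\beta_l=\sum_{i,j\le n}a_{ij}$.

Clearly $\beta_0=1$. For $l\ge1$, let $H$ be the hypergeometric number of indices $i\le n$ assigned to the first group. Then

$$\beta_l=\Big(\frac Hn-\frac{n-H}{m}\Big)^2+O(1/N)=o_P(1).$$

For the unprojected statistic, replace the weighted sum over directions by integration against $\mu$. $\square$

### A.3 Proof of Theorem 4.2

*Proof.* Apply an independent uniform rotation to the pair of Section 3. It suffices to bound the power averaged over the rotation, since for each $N$ some rotation gives at most the average. Equivalently, we keep the pair fixed and rotate $U_0,\dots,U_L$ together. The rotated designs are isotropic and exchangeable.

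By Proposition 3.1, a rotated design meets $\mathcal A$ with probability at most $K\mu(\mathcal A)\to0$. The expected contribution to $N\mathcal E_U$ of its directions outside $\mathcal A$ is at most $\sqrt\tau$. Hence $N\mathcal E_{U_l}=o_P(1)$, and Lemma 4.1 gives $N\overline{\mathcal E}^{(l)}=R_l+o_P(1)$.

Independently for each $i$, couple $Z_i$ with $Z_i'=s_ie_1\sim P$ so that $\mathbb P(Z_i\ne Z_i')\le1/\ell$. Define $\zeta_i'$ from $Z_i'$ as in Appendix A.2. The quantity $\mathbb E[\|\zeta_i-\zeta_i'\|^2\mid U]$ takes one value for $i\le n$ and one value for $i>n$. Each has expectation at most $2\mathbb E|Z_i-Z_i'|\le4/\ell$. The variance calculation for (A.3) therefore shows that replacing $\zeta_i$ by $\zeta_i'$ changes $R_l$ by $o_P(1)$.

Now $\langle\zeta_i',\zeta_j'\rangle=A_ls_is_j$, where $A_l=C_p\sum_k\omega_k|u_k^Te_1|$ is computed from $U_l$. We have $\mathbb EA_l=1$. Two applications of Jensen's inequality give $\mathbb EA_l^{-1/2}\le\mathbb E|w_1|^{-1/2}<\infty$ for a standard normal $w_1$. Thus $\log A_l$ is tight.

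Let $Y^{(l)}$ be the difference between the two group means of the signs $s_i$ under the $l$th labeling. We have shown that

$$N\overline{\mathcal E}^{(l)}=A_l\big\{N(Y^{(l)})^2-N/n-N/m\big\}+o_P(1).$$

Given the permutations, the correlations between distinct $Y^{(l)}$ tend to zero in probability. By the multivariate central limit theorem, the expressions in braces converge jointly to independent copies of $(\chi_1^2-1)/(\eta(1-\eta))$. They are independent of $(A_0,\dots,A_L)$.

Every subsequential limit of $(N\overline{\mathcal E}^{(l)})_{l=0}^L$ is consequently exchangeable and almost surely has no ties. The rejection probability therefore tends to $\lfloor\alpha_s(L+1)\rfloor/(L+1)\le\alpha_s$. The statement about the full test follows from Lemma 4.1. $\square$

### A.4 Proof of Lemma 4.3

*Proof.* Let $v$ be the center of the cap, and put $q=2+2\varepsilon$ and $\chi(y)=\exp\{-d|y-v|^2/(2\rho)\}$. The function $\chi$ is the Fourier transform of a modulated Gaussian density. Hence $f\chi=\mathcal F\psi$ for some $\psi\in L^2$ with $\|\psi\|_1\le1$. Hölder's inequality gives $\|\psi\|_{q'}^q\le\|\psi\|_2^2$. By Proposition 2.3 and Plancherel's identity,

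$$\int|f\chi|^q\le e^{\theta d}\int|f\chi|^2,$$

where

$$\theta=\varepsilon\log(2+2\varepsilon)-\tfrac12(1+2\varepsilon)\log(1+2\varepsilon)\le-\varepsilon(\kappa-\varepsilon).$$

On the region of integration in the lemma, $|y|\ge1$ and $|y-v|\le2\rho$. There,

$$|f|^2I(|f|^2>a)\,|y|^{-d-1}\le a^{-\varepsilon}e^{8\rho d}|f\chi|^q.$$

For every $y$, with $s=|y-v|$, we have $\chi(y)^2|y|^{d+1}\le\exp(-ds^2/\rho+2ds)\le e^{\rho d}$. Thus $\int|f\chi|^2\le e^{\rho d}d\,b_d\,\mathcal I(f)$. Combining the three bounds proves the lemma. $\square$

### A.5 Proof of Lemma 4.4

*Proof.* Let $\beta$ be the uniform density on the centered ball of radius $\theta=1/(2kR)$. Put

$$\chi=\sum_{i=1}^k(-1)^{i+1}\binom ki\beta^{*i}.$$

This function is supported in the ball of radius $1/2$, and $\|\chi\|_2^2\le4^k/(b_d\theta^d)$. Moreover, $|1-\hat\chi(x)|=|1-\hat\beta(x)|^k\le(\theta|x|)^k$. Integrating against $|\sigma|$ gives $|f(y)-(f*\chi)(y)|\le2^{-k}$. By Cauchy–Schwarz,

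$$4^{-k}\le\frac{4^k}{b_d\theta^d}\int_{|z-y|\le1/2}|f(z)|^2dz\le\frac{4^k\,d\,3^{d+1}}{\theta^d}\,\mathcal I_+(f).$$

The result follows from $d\,3^{d+1}\le9^d$. $\square$

### A.6 Proof of Lemma 4.5

*Proof.* Put $s=\ell^{-2}$, $r_0=\sqrt{1-s^2}$ and $\Lambda=e^{\ell^{3/4}}$. Define

$$W'=r_0W+s\widetilde W,\qquad H(x)=\int\Psi(r_0x+sz)\,d\gamma(z),\qquad w=Wu,\qquad w'=W'u.$$

Then $0\le H\le N^2$ and $\int H\,d\gamma\le1$. On events determined by $(W',u)$, the measure $\Pi$ has density $H(w')$. Below, $\mathbb E$ and $\mathbb P$ refer to the original, unweighted law.

Call $v$ *far* from $u$ if $\min(|v-u|,|v+u|)>\rho/2$. In that case $|u^Tv|\le1-\rho^2/8$. We construct the caps separately for small and large values of $H(w')$.

(1) *The event $H(w')\le\Lambda$.* Fix $u$ and a far point $v$, and put $r=u^Tv$. We can write

$$w=r_0w'+s\zeta,\qquad Wv=rr_0w'+rs\zeta+\sqrt{1-r^2}\,z,$$

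where $w',\zeta,z$ are independent standard Gaussian vectors. Given $w'$, the correlation between $w$ and $Wv$ has modulus at most $s/\sqrt{1-r^2}\le1/\ell$. Apply Proposition 2.4 conditionally, with $q=1+1/\ell$. A function with values in $[0,N^2]$ and mean $a$ has $L^q$ norm at most $N^{2/\ell}a^{1/q}\le e^2(1+a)$. Hence

$$\mathbb E[\Psi(w)\Xi(Wv)\mid w']\le e^4\big(1+H(w')\big)\big(1+\mathbb E[\Xi(Wv)\mid w']\big).$$

Let $Z_{\rm far}$ be the part of $Z(W)$ that comes from points far from $u$. Integrating the last bound and applying Markov's inequality gives

$$\Pi\big(H(w')\le\Lambda,\ Z_{\rm far}\ge\Lambda^2/2\big)\le4e^4(1+\Lambda)/\Lambda^2.\tag{A.4}$$

Suppose that $Z(W)\ge\Lambda^2$ and $Z_{\rm far}<\Lambda^2/2$. Then the two caps of radius $\rho/2$ around $\pm u$ carry more than half of $Z(W)$. Let $v_0$ be the first point of a fixed countable dense set with this same property, if there is one. Such a point exists here, because the mass of a cap is continuous in its center. The two pairs of caps must intersect, so $u$ is within $\rho$ of $v_0$ or $-v_0$. Note that $v_0$ depends only on $W$.

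(2) *Regularity of $H$.* Let $b$ be a unit vector. Differentiating the Gaussian kernel and splitting at $|b^Tz|=\ell$ gives

$$|b^T\nabla H|\le s^{-1}\big\{\ell H+N^2\,\mathbb E[|z_1|I(|z_1|>\ell)]\big\}\le\ell^3(1+H).$$

Thus $\varphi=\log(1+H)$ is $\ell^3$-Lipschitz.

We use the rotation argument of Maurey and Pisier [13]. Let $u_t$, $0\le t\le\theta$, be a unit-speed geodesic on the sphere. For each $t$, the vectors $W'u_t$ and $W'\dot u_t$ are independent and standard Gaussian. Integrating the derivative of $\varphi(W'u_t)$ and applying Jensen's inequality gives, for all real $a$,

$$\mathbb E\exp\big[a\{\varphi(W'u_\theta)-\varphi(W'u_0)\}\big]\le\exp(a^2\theta^2\ell^6/2).$$

Fix a net $\mathcal N\subset\mathcal S^{d-1}$ of geodesic mesh $\ell^{-4}$ with at most $\ell^{5d}$ points. Let $v(u)$ be a nearest net point to $u$. Since $\Psi\le N^2$,

$$\Pi\big(|\varphi(W'v(u))-\varphi(w')|>1\big)\le2N^2e^{-\ell^2/2}.\tag{A.5}$$

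(3) *The event $H(w')>\Lambda$.* This event is covered by the events $B_i=\{e^i<H(w')\le e^{i+1}\}$, for integers $i$ with $\ell^{3/4}-1\le i<2\ell$. Put $A_i=\{H\ge e^{i-2}\}$, so that $\gamma(A_i)\le e^{2-i}$. Let $v_i$ be the first net point with $W'v_i\in A_i$, if there is one. It depends only on $W'$. On $B_i$ it exists outside the event in (A.5), since then $H(W'v(u))\ge e^{i-1}-1$.

For fixed far points $u$ and $v$, Proposition 2.4 gives

$$\mathbb P(W'u\in A_i,\ W'v\in A_i)\le\gamma(A_i)^{2/(1+|u^Tv|)}\le e^{-(i-2)(1+\rho^2/16)}.$$

The density of $\Pi$ on $B_i$ is at most $e^{i+1}$. A union bound over the net yields

$$\Pi(B_i,\ v_i\text{ exists and is far from }u)\le\ell^{5d}e^{3-(i-2)\rho^2/16}\le e^{-\ell^{2/3}}.\tag{A.6}$$

Let $\mathcal C$ be the union of the caps of radius $\rho$ around those of $\pm v_0$ and $\pm v_i$ that exist. There are at most $5\ell$ caps. The bounds (A.4), (A.5) and (A.6), the last summed over $i$, total at most $e^{-\sqrt\ell}$. $\square$

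### A.7 Proof of Theorem 4.6

*Proof.* Replacing $G$ by the mixture $F+(N\mathcal E)^{-1/2}(G-F)$ leaves $g/\mathcal E$ unchanged. We may therefore assume that $\mathcal E=1/N$.

(1) *Small dimensions.* Suppose that $p\le\delta\sqrt\ell$, so that $\Phi=\ell/p+\kappa p$. The function

$$\mathcal E(u)=-\iint|u^T(x-y)|\,d(F-G)(x)\,d(F-G)(y)$$

is $8$-Lipschitz. If its maximum on the sphere is $a\le4$, it is at least $a/2$ on a cap of radius $a/16$. A cap of radius $r\le2$ has measure at least $\frac12(r/2)^{p-1}$ by [1, Lemma 2.3]. Hence $1/N\ge(a/32)^p$, and

$$Ng\le32C_pN^{1-1/p}=32C_pe^{\kappa p}K_*\le K_*e^{\delta\sqrt\ell}.$$

The integral in the theorem is then zero.

From now on $p>\delta\sqrt\ell$, so $\sqrt\ell\le\Phi\le2\sqrt\ell/\delta$. Put

$$\lambda=e^{-\Phi+\delta\sqrt\ell/2}<1,\qquad \varepsilon=\delta^2/32,\qquad \rho=1/\log\ell,\qquad k=\lceil\ell^{2/3}\rceil.$$

Note that $\lambda^2\ge4^{1-k}$. We will also use the following bound for a standard Gaussian vector $z$ of dimension at most $\ell$, with $j=\lceil\ell\rceil$:

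$$\mathbb E(|z|/\ell)^{2j}\le(4/\ell)^j\le N^{-10}.\tag{A.7}$$

(2) *Reduction to peaks at one frequency scale.* Let $\sigma=(F-G)/2$ and

$$J(w)=\int_0^\infty|\hat\sigma(tw)|^2\,\frac{dt}{t^2}=\frac\pi8\,\mathcal E(w).$$

By (2.1), $\int J\,d\gamma\le1/N$ and $g(u)\le4\,\mathbb E[J(w)\mid w/|w|=u]$.

Let $T$ range over the numbers $\lambda(1+\rho)^i\le1/\lambda$ with $i\ge0$. There are at most $\ell$ of them. Define

$$\Psi_T(w)=N\int_T^{(1+\rho)T}|\hat\sigma(tw)|^2\,I\big(|\hat\sigma(tw)|^2>\lambda T\big)\frac{dt}{t^2}.$$

Then $\Psi_T\le N^2$ and $\int\Psi_T\,d\gamma\le1$.

Since $\sigma$ has total mass zero, $|\hat\sigma(tw)|^2\le\min\{1,t^2S(w)\}$, where $S(w)=\int(w^Tx)^2d|\sigma|$. The ranges $t<\lambda$ and $t>1/\lambda$ thus contribute at most $\lambda S(w)$ and $\lambda$ to $J(w)$. On each interval $[T,(1+\rho)T]$, the values with $|\hat\sigma|^2\le\lambda T$ contribute at most $\lambda$. Therefore

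$$J\le2\ell^2\lambda+(S-\ell^2)_++\frac1N\sum_T\Psi_T.$$

By (A.7) and Jensen's inequality, $\int(S-\ell^2)_+d\gamma\le\ell^2N^{-10}$. Also, $8\ell^2\lambda N\le K_*e^{\delta\sqrt\ell}$. It is now enough to prove, uniformly in $T$, that

$$\int\Psi_T\,d\gamma\le e^{-\varepsilon\delta\sqrt\ell/5}.\tag{A.8}$$

Fix $T$, put $T_+=\max(T,1)$, and choose

$$d=\Big\lfloor\frac{(1-\varepsilon)\ell}{\max\{\log T,\ \varepsilon\sqrt\ell\}}\Big\rfloor.$$

Then $\delta\sqrt\ell/3\le d\le\sqrt\ell/\varepsilon$, $T_+^d\le N^{1-\varepsilon}$ and $T_+=N^{o(1)}$. In particular,

$$16^{-k}(36k\ell T_+)^{-d}\ge N^{-1+\varepsilon-o(1)}.\tag{A.9}$$

(3) *The case $d\ge p$.* Suppose that $|w|\le\ell$ and $\Psi_T(w)>0$. Then some $\xi\ne0$ with $|\xi|\le2T\ell$ satisfies $|\hat\sigma(\xi)|^2>\lambda T\ge4^{1-k}$. Apply Lemma 4.4 in $\mathbb R^p$ to $f(y)=\hat\sigma(|\xi|y)$, with $R=2\ell T_+$. By (A.9),

$$N^{-1+\varepsilon-o(1)}\le\mathcal I(f)=|\xi|\int J\,d\mu\le\frac{2T\ell}{N},$$

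which is impossible for large $N$. Thus $\Psi_T$ vanishes on $\{|w|\le\ell\}$, and (A.7) gives $\int\Psi_T\,d\gamma\le N^{-8}$.

(4) *The case $d<p$.* We first check that

$$\log(\lambda T)+(\kappa-\varepsilon)(d+1)\ge\delta\sqrt\ell/4.\tag{A.10}$$

If $\log T\le\varepsilon\sqrt\ell$, the first term is at least $-4\sqrt\ell/\delta$ and the second is at least $8\sqrt\ell/\delta^2$. Otherwise $\log T\ge(1-\varepsilon)\ell/(d+1)$. Since $d+1\le p$, the definition of $\Phi$ then gives

$$\log T+(\kappa-\varepsilon)(d+1)\ge(1-4\varepsilon)\Phi\ge\Phi-\delta\sqrt\ell/4.$$

This proves (A.10).

Apply Lemma 4.5 with $\Psi=\Psi_T$ and

$$\Xi(w)=N\int_{T/2}^\infty|\hat\sigma(tw)|^2\,\frac{dt}{t^2}.$$

Here $\Xi\le2N/T\le N^2$ and $\int\Xi\,d\gamma\le1$. The total mass of $\Pi$ is $\int\Psi_T\,d\gamma$. For $y\in\mathbb R^d$, put $f_W(y)=\hat\sigma(TWy)$. This is the Fourier transform of the image of $\sigma$ under $x\mapsto TW^Tx$, and

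$$Z(W)=\frac NT\,\mathcal I_+(f_W),\qquad \mathbb E\Big[\frac NT\,\mathcal I(f_W)\Big]=N\int J\,d\gamma\le1.\tag{A.11}$$

By (A.7) and the inequalities of Markov and Jensen, $\int|W^Tx|^kd|\sigma|\le\ell^k$ outside an event of probability at most $N^{-10}$. That event has $\Pi$-measure at most $N^{-8}$. Outside it, whenever $\Psi_T(Wu)>0$, Lemma 4.4 applies to $f_W$ with $R=\ell T_+$. By (A.9) and (A.11),

$$Z(W)\ge N^{\varepsilon-o(1)}\ge e^{2\ell^{3/4}}.$$

Lemma 4.5 therefore gives $\Pi(u\notin\mathcal C)\le N^{-8}+e^{-\sqrt\ell}$.

For the remaining part, condition on $(W,\widetilde W)$ and apply Lemma 4.3 to each cap of $\mathcal C$, with $f=f_W$ and $a=\lambda T$. By (A.11) and (A.10),

$$\Pi(u\in\mathcal C)\le5\ell\exp\big\{-\varepsilon[\log(\lambda T)+(\kappa-\varepsilon)d]+9\rho d\big\}\le\exp\big\{-\varepsilon\delta\sqrt\ell/4+o(\sqrt\ell)\big\}.$$

Adding the two parts proves (A.8). $\square$

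### A.8 Proof of Theorem 4.7

*Proof.* Truncate $g/\mathcal E$ at $a=K_*e^{\delta\sqrt\ell/2}$. The truncated variable has variance at most $a$. By Theorem 4.6 with $\delta/2$ in place of $\delta$, the remainder has mean at most $e^{-c\sqrt\ell}$. Hence

$$\mathbb E\Big|\frac{\mathcal E_U}{\mathcal E}-1\Big|\le\sqrt{a/K}+2e^{-c\sqrt\ell}\longrightarrow0.$$

If $N\mathcal E\to\infty$, Lemma 4.1 now gives $\overline{\mathcal E}^{(0)}/\mathcal E\to1$ and $\overline{\mathcal E}^{(l)}/\mathcal E\to0$ for $1\le l\le L$, in probability. With probability tending to one, the left side of (2.3) equals $1/(L+1)\le\alpha_s$. $\square$

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[2] L. Baringhaus and C. Franz. On a new multivariate two-sample test. *J. Multivariate Anal.* 88, 2004.

[3] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.

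[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.

[5] G. Carlier, A. Figalli, Q. Mérigot and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

[6] I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

[7] I. Choi, S. Pandey and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

[8] A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

[9] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[10] J. Hertrich, T. Jahn and M. Quellmalz. Fast summation of radial kernels via QMC slicing. arXiv:2410.01316.

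[11] C. Huang and X. Huo. An efficient and distribution-free two-sample test based on energy statistics and random projections. arXiv:1707.04602.

[12] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[14] X. Shao. Additive energies of subsets of discrete cubes. arXiv:2407.06944.

[15] D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41, 2013.

[16] G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

[17] B. T. Tran and N. Schreuder. Minimax-optimal two-sample test with sliced Wasserstein. arXiv:2510.27498.

[18] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.
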